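# Computing the Log-Barrier Sparse Covariance Estimator to High Accuracy Is as Hard as Semidefinite Programming, Even on Gaussian Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rothman's sparse covariance estimator combines an $\ell_1$ penalty with a logarithmic barrier. The dual proximal gradient method computes it in a few dozen iterations in simulations. We show that Gaussian sampling from a sparse model cannot guarantee such speed unless general semidefinite programming is equally easy. For every semidefinite program of size $N$ and every $k\le\sqrt N$, we construct a singular correlation matrix of dimension $d=O(N\log N/k)$ with $O(k)$ nonzeros per row. Take $n\gtrsim k\log^2d$ Gaussian samples, the usual penalty level, and a polynomially small barrier weight. With probability $0.98$, the estimator recovers the support, while its block sums are exactly independent of the sample and decide approximate feasibility of the program. Hence a high-accuracy solver that needs polylogarithmically many eigendecompositions when $n<d$ would decide approximate feasibility of every such program in $\tilde O(N^{3/2})$ arithmetic operations. For polynomially large $n$, the encoding also works for nonsingular populations whose smallest eigenvalue is twice the penalty level.**

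## I. Introduction

Portfolio design, beamforming and discriminant analysis all start from an estimated covariance matrix. When the dimension $d$ exceeds the sample size $n$, a standard approach is to assume sparsity and threshold the sample covariance $S=n^{-1}\sum_i x_ix_i^\top$ [1]. Thresholding can destroy positive definiteness [2]. Rothman [3] restored it by solving

$$\min_{\Sigma\succ0}\ \tfrac12\|\Sigma-S\|_{\rm F}^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1 \tag{1}$$

with a small $\tau>0$. Throughout, $W$ has zero diagonal and constant off-diagonal value $\kappa$, whose usual level is $\kappa\asymp\sqrt{\log d/n}$. Xue, Ma and Zou [4] use an eigenvalue constraint in place of the barrier.

Li and Zhao [5] solve Problem (1) by the dual proximal gradient iteration

$$\Sigma_t=\mathcal J_\tau(S-\Gamma_t),\qquad \Gamma_{t+1}=\mathcal P_W(\Gamma_t+\alpha\Sigma_t). \tag{2}$$

Here $\mathcal J_\tau$ applies $x\mapsto(x+\sqrt{x^2+4\tau})/2$ to the eigenvalues, and $\mathcal P_W$ clips each entry to $[-W_{ij},W_{ij}]$. They prove the contraction factor $1-\alpha a^2/(b^2+\tau)$, where $[a,b]$ contains the spectra of the iterates. If the thresholded matrix is indefinite, then $a\to0$ as $\tau\to0$. The guarantee thus fades exactly when the barrier is needed, although their simulations never take more than 64 iterations. Can some algorithm solve (1) on samples from a sparse model with a few eigendecompositions, however small $\tau$ is?

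There are reasons to expect so. Generic semidefinite programs are nondegenerate [6], noise removes the hard instances of the simplex method [7], and gradient methods often reach statistical accuracy quickly [8]. A worst-case reduction would not refute this expectation. Sampling moves the entries of $S$ by about $n^{-1/2}$, which is nearly $\kappa$ and would erase any finely tuned input.

We show that the answer is negative unless all semidefinite programs are equally easy. The key observation is that sampling noise vanishes on the kernel of the population covariance, whereas the bias of the $\ell_1$ penalty does not. We store a program in the *signs* of a singular population matrix. For small $\tau$, Problem (1) then splits exactly into a well-conditioned noisy part and a noise-free part that solves the program (Theorems 3 and 4). The program can be as large as the number of nonzero population entries, up to a logarithmic factor. We know of no earlier hardness result for (1) on sampled data. Section V shows that some near-singularity of the population is necessary.

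The closest work proves that certain structured linear systems [9] and two-commodity flow [10] are as hard as general linear systems and linear programs. Those reductions choose every input number. We borrow from them the splitting of coefficients into additions. Gram-vector gadgets appear in hardness proofs for rank-constrained completion [11], [12], and our basic gadget is a tight case of the cycle inequalities of [13]. Routing constraints through a permutation network [14] is a technique from proof checking [15]. Theorem 3 uses a primal–dual witness argument in the sense of [16].

## II. Proposed Reduction

In this section, we turn a semidefinite program into a list of prescribed inner products. Consider

$$X\succeq0,\qquad \langle F_i,X\rangle+f_i^\top y=g_i\quad\text{for all } i, \tag{3}$$

where $X$ and the $F_i$ are symmetric $m\times m$ matrices, $y\in\mathbb R^q$, and all coefficients are integers. An integer radius $R\ge1$ is also given. The *size* $N$ is $m^2+q$ plus the number of binary digits in $R$ and in the nonzero coefficients. We assume that $N$ exceeds an absolute constant. The case $m=0$ is a general sparse linear system.

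Call (3) *solvable* if it has a solution with entries in $[-R,R]$. An *$\epsilon$-solution* is a pair $X\succeq0$, $y$ that violates each equation by at most $\epsilon$. The *weak feasibility problem* is to assert correctly either that (3) is not solvable or that it has an $\epsilon$-solution. A linear objective is handled by bisection.

Let $\Lambda_0$ be the largest of $N$, $R$ and the absolute values of the coefficients, and let $\Lambda=\max\{\Lambda_0,1/\epsilon\}$. The notation $\tilde O$ hides powers of $\log\Lambda$. We count real arithmetic operations and random draws at unit cost.

A *Gram system* is a graph $G$ on $p$ vertices with values $\rho_{ij}$ on its edges. An *$\eta$-solution* consists of unit vectors with $|\langle v_i,v_j\rangle-\rho_{ij}|\le\eta$ on every edge. A *hinge* of sign $\sigma=\pm1$ on vertices $(a,b)$ adds vertices $x,w$ and prescribes

$$\langle a,b\rangle=0,\quad \langle a,x\rangle=\tfrac45,\quad \langle x,w\rangle=\tfrac{24}{25},\quad \langle w,b\rangle=\tfrac45\sigma. \tag{4}$$

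**Lemma 1.** *If $a,b$ are orthonormal, then*

$$x=(4a+3\sigma b)/5,\qquad w=(3a+4\sigma b)/5 \tag{5}$$

*are unit vectors satisfying (4). Conversely, unit vectors that satisfy (4) within $\eta$ satisfy (5) within $4\sqrt\eta$ in norm.*

*Proof:* The first claim is immediate. For the second, replace $b$ by $\sigma b$, and put $r_1=5x-4a-3b$ and $r_2=5w-3a-4b$. Expanding gives

$$\|r_1\|^2+\|r_2\|^2+3\|r_1-r_2\|^2=256-70\langle a,x\rangle-70\langle w,b\rangle-150\langle x,w\rangle+42\langle a,b\rangle .$$

The right side vanishes at the values (4), so it is at most $332\eta$. ∎

**Lemma 2.** *For every integer $1\le k\le\sqrt N$, one can construct in $O(N\log N)$ operations a Gram system, independent of $\epsilon$, with $p=\Theta(N\log N/k)$ vertices, degree at most $k+4$, and $25\rho_{ij}\in\{0,2,12,\pm20,24\}$. It has the following properties.*

1. *Some unit vectors satisfy all constraints but one, and violate that one by $2/25$.*
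2. *If (3) is solvable, the system has an exact solution.*
3. *Let $\eta=\Lambda^{-C_1}$, where $C_1$ is a large absolute constant. From any matrix that is entrywise within $\eta$ of the Gram matrix of an $\eta$-solution, one obtains an $\epsilon$-solution of (3) in $O(N)$ operations.*

*Proof:* The construction has four steps.

*a) Additions:* Set $t_0=2/25$ and introduce variables $t_1,\dots,t_\nu$ with $t_j+t_j=t_{j-1}$. Here $\nu=\lceil C\log\Lambda_0\rceil=O(N)$ for a large constant $C$. The intended value of $t_\nu$ is $t=2^{-\nu}t_0$.

Replace $g_i$ by $g_it_\nu$, and treat all $m^2$ entries of $X$ as separate variables. In each equation, move terms across so that all coefficients are positive. Evaluate both sides by doubling and adding, with a new variable for each intermediate sum. Equate the two results $u,u'$ by $u+0=u'$. This gives $O(N)$ additions in total.

Represent each addition $u+u'=u''$ by two *tiles* sharing a new variable $v$:

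$$\begin{pmatrix}u&v\\0&u'\end{pmatrix},\qquad \begin{pmatrix}u''&v\\0&0\end{pmatrix}.$$

Require every tile $(z_{ij})$ to satisfy

$$12z_{11}-16z_{12}-9z_{21}+12z_{22}=0. \tag{6}$$

The two requirements say that $u+u'=u''=4v/3$.

*b) Routing:* Take an $r\times r$ array $M$, where $r=\Theta(\sqrt N)$ is a sufficiently large power of two. Put $X$ in its upper left corner and the tiles on a $2\times2$ grid in its lower half. Fill the other cells with the constant $0$. Exactly one cell holds the constant $t_0$.

Let $\pi$ be a permutation of the cells with one cycle through the occurrences of each variable, fixing the constant cells. Address the cells by $2\log_2r$ bits. By the Beneš–Waksman theorem [14], $\pi=\pi_L\cdots\pi_1$ with $L=4\log_2r-1$, where $\pi_l$ exchanges some pairs of cells whose addresses differ in a single bit that depends only on $l$. The factors can be found in $O(r^2\log r)$ steps.

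Introduce arrays $M^0,\dots,M^L$, where $M^0$ and $M^L$ both denote $M$, and require

$$M^l(c)=M^{l-1}(\pi_lc)\quad\text{for all cells } c \text{ and all } l. \tag{7}$$

These equations force all occurrences of a variable to agree. Finally, introduce an $m\times m$ array $K$ and require

$$K+X=I,\qquad \|K\|_2\le1. \tag{8}$$

*c) Vectors:* Give each array its own row vertices $a_i$ and column vertices $b_j$, and let $\langle a_i,b_j\rangle$ represent its entry $(i,j)$. Prescribe the constant cells of $M$. Prescribe that the row vectors of $K$ are mutually orthogonal, and likewise its column vectors. This enforces $\|K\|_2\le1$.

If $x$ comes from a hinge of sign $\sigma$ on $(a,a')$, and $w$ from a hinge of sign $\sigma'$ on $(b,b')$, then (5) gives

$$25\langle x,w\rangle=12\langle a,b\rangle+16\sigma'\langle a,b'\rangle+9\sigma\langle a',b\rangle+12\sigma\sigma'\langle a',b'\rangle. \tag{9}$$

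To impose (6), put a hinge of sign $-1$ on each row pair and each column pair of the tile grid, and prescribe $\langle x,w\rangle=0$ for each tile.

To *link* arrays $M'=(\langle a_i,b_j\rangle)$ and $M''=(\langle a'_i,b'_j\rangle)$, prescribe $\langle a_i,b'_j\rangle=\langle a'_i,b_j\rangle=0$ for all $i,j$. Put hinges of sign $+1$ on all $(a_i,a_i')$ and of sign $\sigma'$ on all $(b_j,b_j')$. By (9),

$$\langle x_i,w_j\rangle=\tfrac{12}{25}(M'_{ij}+\sigma'M''_{ij}),$$

and we may prescribe this quantity on any set of cells.

One link between $K$ and the corner $X$, with $\sigma'=1$ and values $\frac{12}{25}\delta_{ij}$, imposes $K+X=I$. Two links with $\sigma'=-1$ and value $0$ impose (7) for a given $l$. The first is used on the cells fixed by $\pi_l$. The second is used on the other cells, after reordering the rows or the columns of $M^{l-1}$ by the bit flip.

The system now has $O(rL)$ vertices and $\Theta(r^2L)$ edges. A pair that is prescribed more than once always receives the value $0$.

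*d) Degree reduction:* Split each vertex of degree $D>k$ into a chain of $\lceil D/k\rceil$ copies, each keeping at most $k$ of its edges. For consecutive copies $v,v'$, add new vertices $a,b,w$ and impose (4) with $\sigma=1$, both for $x=v$ and for $x=v'$. By Lemma 1, this forces $v=v'$. It does not restrict $v$, since every unit vector equals $(4a+3b)/5$ for some orthonormal pair. The degree is now at most $k+4$, and $p=\Theta(r^2L/k)$.

We next prove Property 2. Multiply a solution of (3) with entries in $[-R,R]$ by $t$, and fill in $M$. The tiles of the halving chain contribute $10.5\sum_{j\ge1}t_j^2<0.03$ to $\|M\|_{\rm F}^2$. Every other cell has magnitude at most $t\Lambda_0^3$. Thus $\|M\|_{\rm F}\le1$ when $C$ is large.

Each $M^l$ is a rearrangement of $M$, so it is a contraction. The corner of $M$ is a positive semidefinite contraction, so $K$ is a contraction too. For any contraction $M'$, the matrix $\left(\begin{smallmatrix}I&M'\\M'^\top&I\end{smallmatrix}\right)$ is a Gram matrix. Realize these Gram matrices in mutually orthogonal subspaces, and define the hinge vectors by (5). All constraints hold.

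The same realization with all $M^l=0$ and $K=I$ violates only the constraint on the cell of $t_0$. This proves Property 1.

For Property 3, take an $\eta$-solution. Write $\approx$ for equality up to $\Lambda^{O(1)}\eta^{1/4}$, with exponents independent of $C_1$. By Lemma 1, all copies of a vertex lie within $8p\sqrt\eta$ of each other. Keeping one copy of each gives an $O(p\sqrt\eta)$-solution of the system in step c). Applying Lemma 1 again, (6), (7) and (8) hold up to $\approx$.

There are $L$ layers, and each cycle of $\pi$ has at most $r^2$ cells. Hence the occurrences of each variable agree, and each addition holds, up to $\approx$. By induction, an intermediate sum with total coefficient $\mu$ accumulates at most $\mu-1$ addition errors, and $\mu\le\Lambda^2$. Halving does not amplify errors. Therefore

$$\langle F_i,X\rangle+f_i^\top y\approx g_it .$$

By (8), $X'=(X+X^\top)/2+\zeta I\succeq0$ for a fixed $\zeta=\Lambda^{O(1)}\eta^{1/4}$. These statements persist if the entries are read with error $\eta$. Since $F_i$ is symmetric and $1/t=\Lambda^{O(1)}$, the pair $(X'/t,y/t)$ has residuals $\Lambda^{O(1)}\eta^{1/4}$. This is at most $\epsilon$ for large $C_1$. ∎

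## III. A Noise-Free Subproblem

In this section, we store the Gram system in a population covariance matrix. Let $A$ be the $p\times p$ matrix with diagonal $25$, entries $25\rho_{ij}$ on the edges of $G$, and zeros elsewhere. Replace each vertex by a group of $200$ variables, and set

$$d=200p,\qquad U=I_p\otimes\mathbf 1/\sqrt{200},\qquad \Pi=UU^\top .$$

The entries of $U^\top\Sigma U$ are the block sums of $\Sigma$ divided by $200$. The equation $\Sigma U=0$ says that every block has zero row sums.

The *pattern* consists of the diagonal and the edges of $G$, or of the corresponding blocks of a $d\times d$ matrix. Let $\mathcal M$ set everything outside the pattern to zero. It preserves the property $\Sigma U=0$, and $\mathcal M(UZU^\top)=U\mathcal M(Z)U^\top$. Fix $h\in\{0,1\}$; the value $h=1$ is used only in Section V.

*a) The sign matrix:* Split a group into two halves, and let $\chi$ equal $1$ on one half and $-1$ on the other. Let $H$ be the adjacency matrix of a $(13+h)$-regular bipartite graph between the halves. Then

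$$T_0=\chi\chi^\top-I+2H$$

has zero diagonal, off-diagonal entries $\pm1$, and row sums $25+2h$. It has eigenvalue $173-2h$ on $\chi$ and eigenvalues in $[-29,27]$ on $\{\mathbf 1,\chi\}^\perp$.

For each edge $i<j$, take a vector in $\{\pm1\}^{200}$ with sum $A_{ij}$, and shift it cyclically by an independent uniform amount. Let $T_{ij}=T_{ji}^\top$ be the circulant matrix with that first row. Let $T$ have these blocks on the edges, $T_0$ on the diagonal, and zeros elsewhere. Then

$$TU=U(A+2hI). \tag{10}$$

*Remark 1 (Parity).* Row sums are odd in the diagonal blocks and even in the others. A fully prescribed principal submatrix of $A$ therefore has odd determinant and cannot force a linear relation. This is why Section II uses the four-cycle (4).

*b) The population:* Let $V$ have blocks $T_{ij}-A_{ij}\mathbf 1\mathbf 1^\top/200$ on the edges and zeros elsewhere, so that $VU=0$. It is a sum of independent, centered, symmetric matrices $V_e$, one per edge. Each $V_e^2$ is at most $200^2$ times the coordinate projector onto the two groups of $e$. The matrix Hoeffding inequality [17, Thm. 1.3] gives

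$$\Pr\{\|V\|_2\ge u\}\le2d\exp\!\big(-u^2/(8\cdot200^2(k+4))\big).$$

Put $\beta=\big(1000\sqrt{8(k+4)\log(200d)}\big)^{-1}$. Then $\beta\|V\|_2\le0.2$ with probability at least $0.99$. In that case we say that the construction *succeeds*, and we assume this from now on. Define

$$\Sigma^\circ=I_p\otimes B+\beta V,\qquad B=(1+c)I-c\,\mathbf 1\mathbf 1^\top+\frac{T_0}{100},\qquad c=\frac{125+2h}{19900}. \tag{11}$$

The matrix $B$ has unit diagonal, satisfies $B\mathbf 1=0$, and has eigenvalues in $[0.71,2.74]$ on $\mathbf 1^\perp$. Hence $\Sigma^\circ$ is a correlation matrix with kernel $\operatorname{range}U$ and all other eigenvalues in $[1/2,3]$. It has at most $200(k+5)$ nonzeros per row. Since $c<0.0064$ and $|A_{ij}|\le24$ on the edges, its off-diagonal entries in the pattern have the signs of $T$ and magnitude at least $0.88\beta$.

*c) The reduced problem:* Define the $p\times p$ matrices

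$$Y=\operatorname*{arg\,min}_{Y=\mathcal M(Y)\succ0}\Big\{\tfrac12\|Y+\kappa A\|_{\rm F}^2-\tau\log\det Y\Big\},\qquad Z=\tau Y^{-1}.$$

Neither depends on any data. The optimality condition is

$$Y+\kappa A=\mathcal M(Z). \tag{12}$$

For any $\Theta\succeq0$, (12) and $\langle Y,\Theta\rangle\ge0$ give

$$\|Y\|_{\rm F}^2=p\tau-\kappa\langle Y,A\rangle\le p\tau-\kappa\langle Y,A-25\mathcal M(\Theta)\rangle .$$

It follows that

$$\|Y\|_{\rm F}\le\sqrt{p\tau}+\kappa\|A-25\mathcal M(\Theta)\|_{\rm F}. \tag{13}$$

We write $\hat\Sigma$ and $\hat\Gamma$ for the primal and dual solutions of (1). The next theorem is deterministic.

**Theorem 3.** *Let $0<\kappa\le\beta/4$ and $0<\tau\le\kappa^2/d$. Suppose that the symmetric matrix $S$ satisfies*

$$SU=0,\qquad \|S-\Sigma^\circ\|_{\max}\le\kappa/2,\qquad \|\mathcal M(S-\Sigma^\circ)\|_2\le0.1. \tag{14}$$

*Then the solutions of (1) with input $S+2h\kappa\Pi$ satisfy*

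$$U^\top\hat\Sigma U=Y,\qquad U^\top\hat\Gamma U=Z-Y+2h\kappa I. \tag{15}$$

*Moreover, $\hat\Sigma$ has the same support and signs as $\Sigma^\circ$, and $\|\hat\Sigma-\Sigma^\circ\|_{\max}\le2\kappa$.*

*Proof:* A matrix $\Sigma\succ0$ is the solution if and only if

$$\Gamma=S+2h\kappa\Pi-\Sigma+\tau\Sigma^{-1} \tag{16}$$

is a subgradient of $\|W\circ\cdot\|_1$ at $\Sigma$. In that case $\Gamma=\hat\Gamma$. We construct such a pair.

By (10), $T$ commutes with $\Pi$. Put $Q=\mathcal M(S)-\kappa T(I-\Pi)$. It belongs to the space $\mathcal V$ of symmetric matrices $\Sigma$ with $\mathcal M(\Sigma)=\Sigma$ and $\Sigma U=0$. On the orthogonal complement of $\operatorname{range}U$,

$$Q=I_p\otimes\big[(1+c)I+(0.01-\kappa)T_0\big]+(\beta-\kappa)V+\mathcal M(S-\Sigma^\circ).$$

Its eigenvalues there are at least $0.71-0.2-0.1>0.4$.

Let $\Sigma_\perp$ minimize $\frac12\|\Sigma-Q\|_{\rm F}^2-\tau\log\det(\Sigma+\Pi)$ over $\Sigma\in\mathcal V$ with $\Sigma+\Pi\succ0$. The gradient within $\mathcal V$ is $\Sigma-Q-\tau\mathcal M(\Sigma^\dagger)$, where $\dagger$ denotes the pseudoinverse. Thus

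$$\Sigma_\perp-\tau\mathcal M(\Sigma_\perp^\dagger)=Q. \tag{17}$$

Strong convexity bounds $\|\Sigma_\perp-Q\|_{\rm F}$ by the norm of the gradient at $Q$, which is at most $2.5\tau\sqrt d<0.01$. Hence $\|\Sigma_\perp^\dagger\|_2\le3$.

Property 1 of Lemma 2 and (13) give $\|Y\|_{\rm F}\le\sqrt{p\tau}+2\sqrt2\,\kappa\le3\kappa$. By (12), $Z_{ii}\le28\kappa$. Since $Z\succ0$, all its entries have magnitude at most $28\kappa$.

Now set $\Sigma=\Sigma_\perp+UYU^\top\succ0$. Then $\tau\Sigma^{-1}=\tau\Sigma_\perp^\dagger+UZU^\top$, so

$$\|\tau\Sigma^{-1}\|_{\max}\le3\tau+28\kappa/200\le0.15\kappa .$$

Define $\Gamma$ by (16). Using (17), (12) and (10), we obtain

$$\mathcal M(\Gamma)=\mathcal M(S)-Q+2h\kappa\Pi+\kappa UAU^\top=\kappa T(I-\Pi)+\kappa T\Pi=\kappa T .$$

In particular, $\Gamma$ has zero diagonal. Outside the pattern, $\Sigma$, $\Sigma^\circ$ and $\Pi$ vanish, so the entries of $\Gamma$ there have magnitude at most $0.65\kappa$.

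Finally, (16) gives

$$\|\Sigma-\Sigma^\circ\|_{\max}\le(0.5+0.01+0.15+1)\kappa<2\kappa\le\beta/2 .$$

The off-diagonal entries of $\Sigma$ in the pattern therefore have the signs of $T$, and $\Gamma$ is the required subgradient. Multiplying $\Sigma$ and (16) by $U^\top$ on the left and $U$ on the right gives (15). ∎

## IV. Complexity Analysis

In this section, we take $h=0$ and show that Gaussian samples satisfy (14). Note that $\Sigma^\circ$ is built in $O(N\log N)$ operations and does not depend on $\epsilon$, $n$, $\kappa$ or $\tau$.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Given a program (3) of size $N$ and an integer $1\le k\le\sqrt N$, let $\Sigma^\circ$ be the singular correlation matrix (11) from a successful construction, of order $d=\Theta(N\log N/k)$. Let $S$ be formed from $n$ independent samples of $\mathcal N(0,\Sigma^\circ)$. Put $\Delta=\kappa\Lambda^{-C_1}$, and assume*

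$$C_0\sqrt{\frac{\log d}{n}}\le\kappa\le\frac1{C_0\sqrt{k\log d}},\qquad 0<\tau\le\frac{\Delta^2}{d}. \tag{18}$$

*With probability at least $0.98$, the conclusions of Theorem 3 hold, together with the following.*

1. *If (3) is solvable, then $\|U^\top\hat\Sigma U\|_{\rm F}\le\Delta/10$.*
2. *If $\|U^\top\hat\Sigma U\|_{\rm F}\le\Delta$, then (3) has an $\epsilon$-solution. One is obtained in $O(N)$ operations from any matrix within Frobenius distance $\Delta$ of $\hat\Gamma$.*

*Proof:* For large $C_0$, (18) implies $\kappa\le\beta/4$, $\tau\le\kappa^2/d$ and $n\ge C_0^4k\log^2d$.

Every sample is orthogonal to $\ker\Sigma^\circ$ almost surely, so $SU=0$. Bernstein's inequality and a union bound give the second condition in (14) with probability $0.99$.

For the third, we use [18, Thm. 1.1]. For centered Gaussian samples and any fixed symmetric matrix $\Omega$, it gives

$$\mathbb E\|\Omega\circ(S-\Sigma^\circ)\|_2\le C\left(\sqrt{\frac{\|\Omega\|_{1\to2}^2\log d}{n}}+\frac{\|\Omega\|_2\log d\,\log(nd)}{n}\right)\|\Sigma^\circ\|_2 ,$$

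where $\|\Omega\|_{1\to2}$ is the largest column norm. For the indicator of the pattern, both $\|\Omega\|_{1\to2}^2$ and $\|\Omega\|_2$ are at most $200(k+5)$. The right side is thus below $10^{-3}$ for large $C_0$. By Markov's inequality, the third condition holds with probability $0.99$. Theorem 3 now applies, and $U^\top\hat\Sigma U=Y$.

If (3) is solvable, take $\Theta$ in (13) to be the Gram matrix of an exact solution. This gives $\|Y\|_{\rm F}\le\sqrt{p\tau}\le\Delta/10$.

Conversely, suppose that $\|Y\|_{\rm F}\le\Delta=\kappa\eta$. By (12), the positive definite matrix $Z/(25\kappa)$ is within $\eta/25$ of $1$ on the diagonal and of $\rho_{ij}$ on the edges. Rescaling it to unit diagonal changes each entry by at most $\eta/25$ and yields the Gram matrix of an $\eta$-solution. If $\|\Gamma-\hat\Gamma\|_{\rm F}\le\Delta$, then by (15) the matrix $U^\top\Gamma U/(25\kappa)$ is entrywise within $3\eta/25$ of this Gram matrix. Property 3 of Lemma 2 completes the proof. ∎

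We now state the consequence for algorithms. A *solver of exponent $a$* receives $n$ samples from a centered Gaussian law with unit variances, the penalty $\kappa=C_0\sqrt{\log d/n}$, and any $\tau,\delta\in(0,1)$. It uses $d^a\operatorname{polylog}(d/(\tau\delta))$ operations. With probability $0.9$ over the sample and its own randomness, it returns $\hat\Sigma$ within Frobenius error $\delta$.

**Corollary 5.** *Weak feasibility of every program (3) can be decided with probability $0.8$*

1. *in $\tilde O(N^{a/2})$ operations, if there is a solver of exponent $a\ge3$ for $n<d$;*
2. *in $\tilde O(N^{a})$ operations, if there is a solver of exponent $a\ge1$ for $n=\lceil C_0^4\log^2d\rceil$ and populations with at most $1200$ nonzeros per row.*

*In both cases the solver must handle singular populations, but only those of the form (11). If it also returns $\hat\Gamma$ within $\delta$, every positive answer comes with an $\epsilon$-solution.*

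*Proof:* Take $k=\lceil\sqrt N/\log N\rceil$ in the first case and $k=1$ in the second. Set $n=\lceil C_0^4k\log^2d\rceil$, $\tau=\Delta^2/d$ and $\delta=\Delta/4$, so that (18) holds. In the first case, $d=\Theta(\sqrt N\log^2N)$ and $n=\Theta(\sqrt N\log N)<d$. In the second, $d=\Theta(N\log N)$.

To generate the data, let $\psi$ be the Taylor polynomial of the square root at $2$, of degree $O(\log(nd))$, with relative error at most $10^{-3}/(nd)$ on $[1/2,3]$. Use $n$ vectors $(I-\Pi)\psi(\Sigma^\circ)\xi$ with independent standard Gaussian $\xi$. Comparing coordinates in an eigenbasis shows that their joint law is within $0.01$ of the required law in total variation. The cost is $\tilde O(nkd)=\tilde O(Nk)$, which is within the claimed bounds.

Run the solver, and let $\Sigma$ be its output. If $\|U^\top\Sigma U\|_{\rm F}\le\Delta/2$, part 2 of Theorem 4 gives an $\epsilon$-solution. Otherwise, part 1 shows that (3) is not solvable. The construction, the sampler, Theorem 4 and the solver fail with total probability below $0.2$. ∎

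*Remark 2 (Size of the barrier).* A method that needs polylogarithmically many iterations like (2) has exponent $3$. It would solve all programs (3), in the above approximate sense, in $\tilde O(N^{3/2})$ operations. Any primal–dual solver of exponent below $4$ would give a subquadratic algorithm. We know of no such algorithm even for sparse linear systems, where conjugate gradients take $O(N^2)$ exact operations; see [19] for bit complexity. For $N\asymp m^2$, the interior-point bound of [20] is also at least $N^2$. Corollary 5 is a reduction and gives no unconditional lower bound.

*Remark 3 (Barrier weight).* Multiplying the data by $\gamma$ and replacing $(\kappa,\tau)$ by $(\gamma^2\kappa,\gamma^4\tau)$ multiplies $\hat\Sigma$ and $\hat\Gamma$ by $\gamma^2$. The value $\tau=10^{-4}$ used in [5] is therefore covered if the variances may be polynomially large. We make no claim for fixed $\tau$ with unit variances.

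*Remark 4 (Accuracy).* The hardness concerns accuracy beyond the statistical error, which is what a linear convergence rate promises. The margin can be small. For any fixed $\gamma>0$ and $n\ge(4\Lambda^{C_1})^{1/\gamma}$, Frobenius accuracy $n^{-1/2-\gamma}$ already suffices for the test above.

## V. Nonsingular Populations

### A. Smallest eigenvalue at the penalty level

With more samples, exact singularity is unnecessary.

**Theorem 6.** *Take $h=1$ and draw $n$ independent samples from $\mathcal N(0,\Sigma^\circ+2\kappa\Pi)$. This population has at most $200(k+5)$ nonzeros per row and smallest eigenvalue $2\kappa$. Assume (18) and $\kappa\le\Lambda^{-C_2}$, where $C_2$ is a large absolute constant. With probability at least $0.97$,*

- *$\|U^\top\hat\Sigma U\|_{\rm F}\le0.2\Delta$ if (3) is solvable;*
- *$\|U^\top\hat\Sigma U\|_{\rm F}\ge0.9\Delta$ if (3) has no $\epsilon$-solution.*

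*Proof:* Write each sample as $x+\sqrt{2\kappa}\,U\xi$, with independent $x\sim\mathcal N(0,\Sigma^\circ)$ and $\xi\sim\mathcal N(0,I_p)$. Its sample covariance is $S+2\kappa\Pi+D$, where $S$ is formed from the vectors $x$ alone. Each entry of $D$ has mean zero and variance $O(\kappa/n)=O(\kappa^3)$. With probability $0.99$,

$$\|D\|_{\rm F}=O(d\kappa^{3/2}),$$

which is at most $\Delta/10$ for large $C_2$.

As in the proof of Theorem 4, $S$ satisfies (14) with probability $0.98$. The solution of (1) is a proximal map of its input and is therefore nonexpansive. Theorem 3 thus gives $\|U^\top\hat\Sigma U-Y\|_{\rm F}\le\Delta/10$. The proof of Theorem 4 shows that $\|Y\|_{\rm F}\le\Delta/10$ in the first case and $\|Y\|_{\rm F}>\Delta$ in the second. ∎

At the usual penalty level, the added assumption only requires $n$ to exceed a fixed power of $\Lambda$.

### B. Larger smallest eigenvalue

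As noted in [4], thresholding already gives a positive definite matrix when the population eigenvalues are large enough. The following elementary statement is the algorithmic counterpart.

**Proposition 7.** *Let $\Sigma'$ be a covariance matrix with at most $s$ nonzeros per row and $\lambda_{\min}(\Sigma')\ge4s\kappa$. Suppose that $\|S-\Sigma'\|_{\max}\le\kappa/2$ and $0<\tau\le\kappa^2/2$. Then (2), with $\alpha=1$ and $\Gamma_0=\mathcal P_W(S)$, satisfies $\|\Sigma_t-\hat\Sigma\|_{\rm F}\le2^{1-t}\kappa d$.*

*Proof:* The iteration is $\Gamma\mapsto\mathcal P_W(S+z(S-\Gamma))$, where $z(x)=(\sqrt{x^2+4\tau}-x)/2$ acts on eigenvalues. For $x\ge\kappa$, we have $0<z(x)\le\tau/\kappa\le\kappa/2$ and $|z'(x)|\le\tau/\kappa^2\le1/2$. Let $\mathcal K=\{\Gamma:S-\Gamma\succeq\kappa I\}$.

Let $E$ be symmetric with $\|E\|_2\le\kappa/2$. The matrix $S+E-\mathcal P_W(S+E)$ vanishes off the support of $\Sigma'$ and is entrywise within $2\kappa$ of $\Sigma'$. Its smallest eigenvalue is therefore at least $2s\kappa$, so $\mathcal P_W(S+E)\in\mathcal K$. It follows that $\Gamma_0\in\mathcal K$ and that the iteration preserves $\mathcal K$.

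A scalar Lipschitz bound carries over to symmetric matrices in Frobenius norm. The iteration thus contracts the closed set $\mathcal K$ by a factor $1/2$, and its fixed point is $\hat\Gamma$. Finally, $\|\Gamma_0-\hat\Gamma\|_{\rm F}\le2\kappa d$, and $\mathcal J_\tau$ is nonexpansive. ∎

For $k=1$, the eigenvalue conditions in the two statements differ only by a constant factor. With at most $1200$ nonzeros per row, a smallest eigenvalue of $4800\kappa$ guarantees fast convergence. A smallest eigenvalue of $2\kappa$ allows the estimator to encode an arbitrary program (3), once $n$ is polynomially large.

## VI. Conclusions

Computing Rothman's estimator to high accuracy with a small barrier weight is at least as hard as weak semidefinite feasibility. This holds on Gaussian samples from a sparse singular population, at the usual penalty level, with $n<d$, and when the support is recovered exactly. A polylogarithmic iteration guarantee that is uniform in $\tau$ must therefore assume more than sparsity and Gaussian sampling, or else give a much faster algorithm for general semidefinite programming. The case of unit variances with fixed $\tau$ is not settled here, nor is the case $n<d$ with smallest population eigenvalue of order $\kappa$.
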